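\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\m{A}}
\newcommand{\Ah}{\hat{\m{A}}}
\newcommand{\Gt}{\tilde{\m{G}}}
\newcommand{\I}{\m{I}}
\newcommand{\U}{\m{U}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Par}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Minimax Operator Shifting for Noisy Elliptic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the coefficients of an elliptic linear system are measured with noise, the operator shifting method of Etter and Ying improves the naive inverse by multiplying it by a scalar. We ask how much is lost by allowing only a scalar. For a wide range of independent multiplicative noise, we show that nothing is lost in the worst case. Let $z$ be the noise and $m_k=\E z^{-k}$. On every graph or finite element mesh, and for every distribution of right-hand sides, the minimax relative energy error over all estimators is exactly $1-m_1^2/m_2$, and it is attained by the closed-form shift factor $1-m_1/m_2$. We prove this for all gamma noise with $m_2<\infty$, for log-normal noise of variance at most $1/6$, for every noise whose values lie within a factor two of each other, and for all symmetric noise with $m_1+m_1/m_2\le 2$. The last two thresholds are sharp. For symmetric noise of any size, we find the exact worst-case error of every shift factor over all systems. For arbitrary noise, we prove sharp dimension-free bounds on the optimal shift factor and on the second moment of the noisy inverse.
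\end{abstract}

\noindent\textbf{Key words.} Operator shifting, minimax estimation, random matrices, resistor networks, elliptic systems.

\section{Introduction}

Graph Laplacians, finite element stiffness matrices and many Hessians lead to linear systems of the form
\begin{equation}\label{eq:model}
\A\m x=\m b,\qquad \A=\A(w)=\sum_{e=1}^N w_e\m K_e .
\end{equation}
The positive semidefinite matrices $\m K_e$ describe a known geometry, while the coefficients $w_e>0$ have to be measured. Suppose that each measurement carries an independent relative error, so that we observe $\hat w_e=z_ew_e$ and assemble $\Ah=\A(\hat w)$.

The naive inverse $\Ah^{-1}$ is too large on average. Etter and Ying \cite{EY} proposed replacing it by the \emph{shifted} operator
\[
(1-\beta)\Ah^{-1}.
\]
They proved that the best factor $\beta^*$ lies in $[0,1]$. Since $\beta^*$ depends on the unknown $\A$, they approximate it by bootstrap Monte Carlo. For a one-dimensional Poisson problem with $z_e$ uniform on $\{0.5,1.5\}$, this lowers the relative squared energy error from $55\%$ to $20\%$. None of their variants gets below $20\%$ on that problem, and on a social network with the same noise they stop near $19\%$.

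This raises a question. Is the remaining error a limitation of the method or of the data? A shift has one free parameter. A general estimator could correct each coefficient differently, exploit the geometry, and depend on the data in any nonlinear way.

We show that in the minimax sense this freedom is often worthless. The answer involves two numbers that depend only on the noise,
\begin{equation}\label{eq:constants}
\beta_0=1-\frac{\E z^{-1}}{\E z^{-2}},\qquad \rho_0=1-\frac{(\E z^{-1})^2}{\E z^{-2}} .
\end{equation}
They are the optimal shift factor and its error for a single resistor.
\begin{enumerate}
\item \textbf{Arbitrary noise.} On every system, every estimator has worst-case error at least $\rho_0$. The shift by $\beta_0$ has error at most $\beta_0$, and $\beta^*\le\beta_0$ always (Theorems \ref{thm:lower} and \ref{thm:general}).
\item \textbf{Symmetric noise.} The worst error of any fixed shift occurs either on one resistor or in the limit of many resistors in parallel (Theorem \ref{thm:sym}). As a result, the shift by $\beta_0$ is exactly minimax on every system if and only if $\beta_0^2\le\rho_0$. It is always minimax within a factor two (Corollary \ref{cor:sym}).
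\item \textbf{Skewed noise.} The same shift is exactly minimax on every system for gamma noise, for moderate log-normal noise, and for every noise of contrast at most two (Theorem \ref{thm:skew}).
\end{enumerate}
For the noise above, $\beta_0=0.4$ and $\rho_0=0.2$. So $0.6\,\Ah^{-1}$ has error at most $20\%$ for all graphs, weights and right-hand sides, and there is no graph on which any estimator can guarantee less. This shift needs no bootstrap.

Sections \ref{sec:warm} and \ref{sec:lower} prove the lower bound, and Sections \ref{sec:general}--\ref{sec:skew} prove the upper bounds. Section \ref{sec:fail} shows that some restriction on the noise is necessary. Readers who only want the formulas will find them in Section \ref{sec:quick}.

\section{Related Work}

The closest work is \cite{EY} and its nonsymmetric sequel \cite{EY2}. These papers allow more general noise than we do, but they compare a shift only with the naive inverse and with other shifts. Their bounds are expressed through moments of $\Ah^{-1}$ that depend on the unknown system. The multiplicative model \eqref{eq:model} is the one used in the experiments of \cite{EY}.

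Lolas and Ying \cite{LY} find asymptotically optimal eigenvalue shrinkage for functions of a matrix, including its inverse, under additive Wigner noise. Their optimality is among rotation invariant estimators. Another line of work corrects the inversion bias of sketched or subsampled matrices \cite{DLDM,ZP,NLLM}. Minimax theory for inverse problems with a noisy operator \cite{EK,HR} gives convergence rates over smoothness classes as the noise vanishes. Our results hold at a fixed noise level and in each finite dimension, compare with all estimators, and give the exact constant. We know of no earlier result of this kind for \eqref{eq:model}.

For $N=1$ the problem is the estimation of a scale parameter. The best equivariant estimator goes back to Pitman \cite{Pit}, and its minimaxity is classical \cite{GS,Kie}. We include a short proof because we need the priors. The new difficulty is the upper bound for coupled elements.

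Several of our tools come from the theory of random media. The first-moment bounds $\A^{-1}\preceq\E\Ah^{-1}\preceq(\E z^{-1})\A^{-1}$ are the classical Wiener bounds \cite{Mil}. Varying one conductance at a time is standard in quantitative homogenization \cite{GO,Ros}. Trial fields that respond to individual fluctuations, as in Lemma \ref{lem:trial}, are in the spirit of Beran \cite{Ber} and Hammersley \cite{Ham}. Our problem also requires sharp control of the second moment $\E[\Ah^{-1}\A\Ah^{-1}]$. The operator Jensen inequality does not provide it, because $x^{-2}$ is not operator convex \cite{Bha}.

\section{Basic Assumptions and Notation}\label{sec:notation}

We assume the following throughout.
\begin{enumerate}
\item \emph{Known geometry.} The matrices $\m K_e\succeq0$ are known, nonzero and of any rank, with $\sum_e\m K_e\succ0$. The unknown $w$ ranges over $(0,\infty)^N$.
\item \emph{Independent multiplicative noise.} The $z_e$ are independent copies of a nonconstant variable $z>0$ with known law and $\E z=1$.
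\item \emph{Finite inverse second moment.} With $m_k=\E z^{-k}$, we have $m_2<\infty$.
\end{enumerate}
We abbreviate $c=m_1/m_2=1-\beta_0$ and $\kappa=m_1^2/m_2=1-\rho_0$. Jensen's inequality gives $m_1>1$ and $0<c<\kappa<1$.

Let $\m R\succeq0$, $\m R\neq0$, be the second moment matrix of the right-hand side. A single right-hand side corresponds to $\m R=\m b\m b^T$. We call $\Sys=(\m K_1,\dots,\m K_N;\m R)$ a \emph{system}. An \emph{estimator} is any measurable matrix-valued function $\Gt$ of $\hat w$; it may depend on $\Sys$ and on the noise law. We use the relative energy error of \cite{EY},
\[
\Err(\Gt;w)=\frac{\E\tr[\m R(\Gt-\A^{-1})^T\A(\Gt-\A^{-1})]}{T(w)},\qquad T(w)=\tr[\m R\,\A(w)^{-1}].
\]
The \emph{minimax error} of the system is
\[
\MM(\Sys)=\inf_{\Gt}\sup_w\Err(\Gt;w).
\]
The error of the shift $(1-\beta)\Ah^{-1}$ is
\begin{equation}\label{eq:SQ}
\Err_\beta=1-2(1-\beta)S+(1-\beta)^2Q,\qquad
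S=\frac{\E\tr[\m R\Ah^{-1}]}{T(w)},\quad Q=\frac{\E\tr[\m R\Ah^{-1}\A\Ah^{-1}]}{T(w)} .
\end{equation}
It is minimized at $\beta^*=1-S/Q$, with value $1-S^2/Q$.

Writing $\m R=\sum_k\m b_k\m b_k^T$ expresses $(S,Q)$ as a convex combination of the pairs for single right-hand sides. An affine inequality in $(S,Q)$ therefore needs to be proved only for $\m R=\m b\m b^T$. We may also factor $w_e\A^{-1/2}\m K_e\A^{-1/2}=\U_e^T\U_e$ with $\U_e$ of full row rank, and replace $\m b$ by the unit vector along $\A^{-1/2}\m b$. This gives the \emph{normal form}
\begin{equation}\label{eq:normal}
\sum_e\U_e^T\U_e=\I,\quad \Ah=\sum_ez_e\U_e^T\U_e,\quad |\m b|=1,\quad S=\E\,\m b^T\Ah^{-1}\m b,\quad Q=\E|\Ah^{-1}\m b|^2 .
\end{equation}
Both expectations are finite, since $\|\Ah^{-1}\|\le\max_ez_e^{-1}$. We write $\U$ for the isometry obtained by stacking the $\U_e$, and $\m g_e=\U_e\m b$. Then $\sum_e|\m g_e|^2=1$.

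Finally, we recall Thomson's principle. If $\m B=\sum_ev_e\m B_e^T\m B_e\succ0$ with all $v_e>0$, then
\begin{equation}\label{eq:thomson}
\m b^T\m B^{-1}\m b=\min\Big\{\sum_e|\m f_e|^2/v_e\ :\ \sum_e\m B_e^T\m f_e=\m b\Big\}.
\end{equation}
This is the Cauchy--Schwarz inequality, with equality at $\m f_e=v_e\m B_e\m B^{-1}\m b$. We call a feasible $\m f$ a \emph{flow}.

\section{Warm-up: A Single Resistor}\label{sec:warm}

Let $\Par_N$ be the scalar system $\A=w_1+\dots+w_N$, which consists of $N$ resistors in parallel. For $\Par_1$ we have $(S,Q)=(m_1,m_2)$, so that for every $w$,
\begin{equation}\label{eq:single}
\Err_\beta=\rho_0+m_2(\beta-\beta_0)^2 .
\end{equation}
To rule out better estimators we use priors. The energy norm is convenient here, because the Bayes estimator simply inverts the posterior mean of $\A$.

\begin{lemma}\label{lem:bayes}
For any system, draw $w$ from a prior with compact support in $(0,\infty)^N$, and let $\bar w=\E[w\mid\hat w]$. Then $\MM(\Sys)\ge1-\E T(\bar w)/\E T(w)$.
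\end{lemma}
\begin{proof}
Given $\hat w$, the conditional mean of the unnormalized loss of $\Gt$ is
\[
\E[T(w)\mid\hat w]-2\tr[\m R\Gt]+\tr[\m R\Gt^T\A(\bar w)\Gt]\ \ge\ \E[T(w)\mid\hat w]-T(\bar w),
\]
by completing the square. Hence $\E T(w)\cdot\sup_w\Err(\Gt;w)\ge\E T(w)-\E T(\bar w)$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $N=1$ and let $w$ be uniform on $[1,W]$. Then $\E[1/\bar w]/\E[1/w]\to\kappa$ as $W\to\infty$.
\end{lemma}
\begin{proof}
Put $P_k(y)=\E[z^{-k};\,1\le y/z\le W]$. The observation $y=zw$ has density $P_1(y)/(W-1)$, and $\bar w=yP_2(y)/P_1(y)$. With the convention $0/0=0$, the substitution $y=W^x$ gives
\[
\frac{\E[1/\bar w]}{\E[1/w]}=\int_{\mathbb R}\frac{P_1(W^x)^2}{P_2(W^x)}\,dx .
\]
By Cauchy--Schwarz the integrand is at most $P_0(W^x)$. This bound has integral one and tends almost everywhere to the indicator of $(0,1)$, so it converges in $L^1$. On $(0,1)$ the integrand tends to $\kappa$. Generalized dominated convergence finishes the proof.
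\end{proof}

Together with \eqref{eq:single}, these lemmas give the classical fact that $\MM(\Par_1)=\rho_0$.

\subsection{Discussion}

Now take $\Par_N$ with equal weights, so that $\Ah/\A$ is the average of the $z_e$. Its inverse square is bounded by the average of the $z_e^{-2}$ and is therefore uniformly integrable. The law of large numbers gives
\begin{equation}\label{eq:parallel}
(S,Q)\to(1,1),\qquad \Err_\beta\to\beta^2\qquad(N\to\infty).
\end{equation}
Here the noise averages out, and shifting only does harm. The shift by $\beta_0$ can thus have error at most $\rho_0$ on all systems only if
\begin{equation}\label{eq:threshold}
\beta_0^2\le\rho_0,\qquad\text{or equivalently}\qquad m_1+m_1/m_2\le2 .
\end{equation}
Our main task will be to control all other systems as well.

\section{A Lower Bound for Every System}\label{sec:lower}

Any system can be made to imitate a single resistor by shorting some of its elements and cutting others.

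\begin{theorem}\label{thm:lower}
Under the assumptions in Section \ref{sec:notation}, every system satisfies $\MM(\Sys)\ge\rho_0$.
\end{theorem}
\begin{proof}
Choose an index set $F$ that is minimal subject to $\range\m R\subset\sum_{f\in F}\range\m K_f$. It is nonempty, and we fix $e\in F$. Set $w_f=\varepsilon$ for $f\notin F$ and $w_f=1/\delta$ for $f\in F\setminus\{e\}$.

Write $\m R=\sum_k\m b_k\m b_k^T$ and apply \eqref{eq:thomson} to each $\m b_k$, with $\m B_f=\m K_f^{1/2}$. As $\varepsilon\downarrow0$, the minimum increases to the minimum over flows supported on $F$. These form a nonempty affine space. As $\delta\downarrow0$ next, the minimum decreases to $\min|\m f_e|^2/w_e$ over the same space. Thus $T(w)\to t_0/w_e$ for a constant $t_0$. We have $t_0>0$, since otherwise every $\m b_k$ would have a flow supported on $F\setminus\{e\}$, contradicting minimality.

Let $w_e$ be uniform on $[1,W]$. The other coordinates are deterministic, so they equal their posterior means, and $\bar w_e\in[1,W]$ is the posterior mean of Lemma \ref{lem:scalar}. Lemma \ref{lem:bayes} and monotone convergence in the two limits give $\MM(\Sys)\ge1-\E[1/\bar w_e]/\E[1/w_e]$. Now let $W\to\infty$.
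\end{proof}

\section{Dimension-Free Bounds for Arbitrary Noise}\label{sec:general}

We work in the normal form \eqref{eq:normal}. Our upper bounds start from a familiar fact about circuits: one element sees the rest of the system as a current source in parallel with a conductance.

\begin{lemma}\label{lem:one}
Let $v_1,\dots,v_N>0$ and $\m u=(\sum_fv_f\U_f^T\U_f)^{-1}\m b$. For each $e$,
\begin{equation}\label{eq:one}
\U_e\m u=(\I+(v_e-1)\m L_e)^{-1}\bs\alpha_e=(v_e\I+\m C_e)^{-1}\bs\eta_e ,
\end{equation}
where $0\prec\m L_e\preceq\I$, $\m C_e\succeq0$, $\bs\alpha_e$ and $\bs\eta_e$ do not depend on $v_e$. Moreover,
\begin{equation}\label{eq:dirichlet}
\m p^T\m C_e\m p=\min\Big\{\sum_{f\ne e}v_f|\U_f\m x|^2\ :\ \U_e\m x=\m p\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\m B=\U_e^T\U_e+\sum_{f\ne e}v_f\U_f^T\U_f$, $\m L_e=\U_e\m B^{-1}\U_e^T$ and $\bs\alpha_e=\U_e\m B^{-1}\m b$. Full row rank and $\m B\succeq\U_e^T\U_e$ give $0\prec\m L_e\preceq\I$. Multiplying $\m B\m u+(v_e-1)\U_e^T\U_e\m u=\m b$ by $\U_e\m B^{-1}$ gives the first formula. The second follows with $\m C_e=\m L_e^{-1}-\I$ and $\bs\eta_e=\m L_e^{-1}\bs\alpha_e$. Finally, $\m p^T\m L_e^{-1}\m p=\min\{\m x^T\m B\m x:\U_e\m x=\m p\}$, which is \eqref{eq:dirichlet}.
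\end{proof}

Shifting by $\beta_0$ amounts to solving with the rescaled noise $v=z/c$. Its reciprocal $r=1/v$ satisfies
\[
\E r=\E r^2=\kappa,\qquad\text{while}\qquad \E v=m_1/\kappa .
\]
Let $\m u=c\Ah^{-1}\m b$ and $\m y_e=\U_e\m u$, so that $\sum_e\U_e^Tv_e\m y_e=\m b$. Then
\begin{equation}\label{eq:sq}
\Err_{\beta_0}=1-2s+q,\qquad s=cS=\sum_e\E\,v_e|\m y_e|^2,\qquad q=c^2Q=\sum_e\E|\m y_e|^2 .
\end{equation}
Averaging \eqref{eq:one} over $v_e$ produces scalar functions of the matrix $\m C_e$. For $t\ge0$, write $j=j(r)=1/(1+tr)=v/(v+t)$ and define
\[
J(t)=\E j,\qquad d(t)=\E\frac{\kappa v-1}{v+t},\qquad h(t)=\E\frac{v-1}{(v+t)^2}.
\]
We have $d(0)=h(0)=0$. For $t>0$, let $(r',j')$ be an independent copy of $(r,j)$. Since $j-j'=t(r'-r)jj'$,
\begin{align}
d(t)&=\E r\,\E j-\E[rj]=\tfrac t2\,\E[(r-r')^2jj'],\label{eq:d}\\
\kappa h(t)&=\E r^2\,\E[rj^2]-\E r\,\E[r^2j^2]=\tfrac t2\,\E[(r-r')^2jj'\,rr'(j+j')].\label{eq:h}
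\end{align}
In particular, $d$ and $h$ are nonnegative.

\begin{theorem}\label{thm:general}
Under the assumptions in Section \ref{sec:notation}, for every system and every $w$,
\[
\E[\Ah^{-1}\A\Ah^{-1}]\ \preceq\ \frac{m_2}{m_1}\,\E\Ah^{-1}\ \preceq\ m_2\A^{-1},\qquad \beta^*\le\beta_0 ,
\]
with equality for a single resistor. Furthermore, $\Err_{\beta_0}\le\beta_0$, so that $\rho_0\le\MM(\Sys)\le\beta_0<1$.
\end{theorem}
\begin{proof}
The inequality $\m b^T\Ah^{-1}\m b\ge2-\m b^T\Ah\m b$, and \eqref{eq:thomson} with the flow $\m g$, give the Wiener bounds
\begin{equation}\label{eq:wiener}
1\le S\le m_1 .
\end{equation}
In the $e$-th term of \eqref{eq:sq}, condition on $(v_f)_{f\ne e}$ and use Lemma \ref{lem:one}. This yields
\begin{equation}\label{eq:gap}
s-q=\sum_e\E\big[\bs\eta_e^Th(\m C_e)\bs\eta_e\big]\ge0 .
\end{equation}
Hence $Q\le S/c\le m_2$ for every right-hand side, which proves the matrix inequalities and $\beta^*\le1-c$. Finally, $\Err_{\beta_0}\le1-s\le1-c$.
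\end{proof}

The theorem holds at every $w$, and in particular at $\hat w$. So the bootstrap factor of \cite{EY}, before Monte Carlo error, never exceeds $\beta_0$ either. We now turn to closing the gap between $\beta_0$ and $\rho_0$.

\section{Operator Shifting with Symmetric Noise}\label{sec:sym}

We call the noise \emph{symmetric} if $\xi=z-1$ has the same law as $-\xi$. This forces $|\xi|<1$. We will show that $(S,Q)$ then always lies on or below the chord joining the two points $(1,1)$ and $(m_1,m_2)$ of Section \ref{sec:warm}.

The idea is to solve the system twice, with the noise and with its reflection, and to compare the two solutions on one element. The comparison rests on the following lemma, which is proved in the appendix. Write $\omega(\tau)=\tau/(1-\tau)^2$.

\begin{lemma}\label{lem:mono}
Let $0\preceq\m L_\pm\preceq\I$, and let $\bs\alpha_\pm$ be vectors. For $|\xi|<1$, put
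\[
\m y_\pm=(\I\pm\xi\m L_\pm)^{-1}\bs\alpha_\pm,\qquad \m o(\xi)=\m y_+-\m y_-,\qquad \m i(\xi)=(1+\xi)\m y_++(1-\xi)\m y_- .
\]
Then the following function of $\tau=\xi^2$ is nonincreasing on $(0,1)$:
\[
F(\tau)=\frac1{\omega(\tau)}\left[\frac{|\m o(\xi)|^2+|\m o(-\xi)|^2}{2}+\frac{|\m i(\xi)-\m i(-\xi)|^2}{4(1-\tau)}\right].
\]
\end{lemma}

\begin{theorem}\label{thm:sym}
Under the assumptions in Section \ref{sec:notation}, suppose that the noise is symmetric, and let $\Lambda=(m_2-1)/(m_1-1)$. For every system and every $w$,
\begin{equation}\label{eq:chord}
\E[\Ah^{-1}\A\Ah^{-1}]-\A^{-1}\ \preceq\ \Lambda\,\big(\E\Ah^{-1}-\A^{-1}\big).
\end{equation}
Consequently, for every $\beta\in\mathbb R$,
\begin{equation}\label{eq:worst}
\sup_{\Sys,w}\Err_\beta=\max\big\{\beta^2,\ \rho_0+m_2(\beta-\beta_0)^2\big\}.
\end{equation}
\end{theorem}
\begin{proof}
In normal form, $\Ah=\I+\bs\Xi$ with $\bs\Xi=\sum_e\xi_e\U_e^T\U_e$. Put $\m u_\pm=(\I\pm\bs\Xi)^{-1}\m b$ and
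\[
\m o=\m u_+-\m u_-=-2\bs\Xi(\I-\bs\Xi^2)^{-1}\m b .
\]
The even parts of $(1+x)^{-1}-1$ and $(1+x)^{-2}-1$ are $(1-x^2)\omega(x^2)$ and $(3-x^2)\omega(x^2)$. Since $\bs\Xi$ and $-\bs\Xi$ have the same law,
\[
4(S-1)=\E|\m o|^2-\E|\bs\Xi\m o|^2,\qquad 4(Q-1)=3\,\E|\m o|^2-\E|\bs\Xi\m o|^2 .
\]
For a single resistor these identities give
\[
\Lambda=\frac{3-\lambda}{1-\lambda},\qquad\text{where}\quad\lambda=\frac{\E[\xi^2\omega(\xi^2)]}{\E[\omega(\xi^2)]}\in(0,1).
\]
So the desired inequality $Q-1\le\Lambda(S-1)$ is equivalent to $\E|\bs\Xi\m o|^2\le\lambda\,\E|\m o|^2$.

Let $\m o_e=\U_e\m o$ and $\m i_e=(1+\xi_e)\U_e\m u_++(1-\xi_e)\U_e\m u_-$. The orthogonal projection of the stacked vector $(\xi_e\m o_e)_e$ onto $\range\U$ is $\U\bs\Xi\m o$. Because $\bs\Xi\m o=2\m b-\m u_+-\m u_-$, the residual of this projection has blocks $\m i_e-2\m g_e$. Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
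\lambda\,\E|\m o|^2-\E|\bs\Xi\m o|^2=\sum_e\E\big[(\lambda-\xi_e^2)|\m o_e|^2+|\m i_e-2\m g_e|^2\big].
\end{equation}

We claim that every term is nonnegative. Fix $e$ and condition on $(\xi_f)_{f\ne e}$. By Lemma \ref{lem:one}, applied with the weights $1+\xi_f$ and with the weights $1-\xi_f$, the vectors $\m o_e$ and $\m i_e$ depend on $\xi_e$ as in Lemma \ref{lem:mono}. Condition further on $\xi_e^2=\tau>0$, so that the sign of $\xi_e$ is uniform. The mean of $|\m i_e-2\m g_e|^2$ is at least
\[
\tfrac14|\m i_e(\xi_e)-\m i_e(-\xi_e)|^2\ \ge\ \frac{\lambda-\tau}{1-\tau}\cdot\tfrac14|\m i_e(\xi_e)-\m i_e(-\xi_e)|^2 .
\]
The conditional mean of the bracket in \eqref{eq:pyth} is therefore at least
\[
(\lambda-\tau)\omega(\tau)F(\tau)\ \ge\ (\lambda-\tau)\omega(\tau)F(\lambda),
\]
where we used that $F$ is nonincreasing. The final lower bound also holds at $\tau=0$, where it is zero. Its expectation over $\tau$ vanishes by the definition of $\lambda$. This proves the claim and \eqref{eq:chord}.

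Substituting $Q\le1+\Lambda(S-1)$ in \eqref{eq:SQ} bounds $\Err_\beta$ by an affine function of $S\in[1,m_1]$. Its endpoint values are the two terms in \eqref{eq:worst}. The reverse inequality follows from \eqref{eq:single} and \eqref{eq:parallel}.
\end{proof}

For symmetric noise, then, the necessary condition \eqref{eq:threshold} is also sufficient.

\begin{corollary}\label{cor:sym}
Suppose that the noise is symmetric.
\begin{enumerate}
\item If $\beta_0^2\le\rho_0$, then $\MM(\Sys)=\sup_w\Err_{\beta_0}=\rho_0$ for every system. This applies whenever $\beta_0\le1/2$.
\item If $\beta_0^2>\rho_0$, then no fixed shift factor is minimax on all systems. In this case $\beta_1=1-2/\Lambda$ satisfies
\[
\sup_{\Sys,w}\Err_{\beta_1}=\sup_{\Sys,w}\Err_{\beta^*}=\beta_1^2>\rho_0 .
\]
\item In all cases, $\rho_0\le\MM(\Sys)\le\sup_w\Err_{\beta_0}\le2\rho_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
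With $X=1/(1-\xi^2)$, symmetry gives $m_1=\E X$ and $m_2=\E[2X^2-X]\ge2m_1^2-m_1$. This rearranges to $\beta_0\le2\rho_0$. Part 3 now follows from Theorem \ref{thm:general}. Part 1 follows from \eqref{eq:worst} and Theorem \ref{thm:lower}; if $\beta_0\le1/2$, then $\beta_0^2\le\beta_0/2\le\rho_0$.

In part 2 the hypothesis reads $2m_2<m_1m_2+m_1$. It is equivalent to $\beta_1<\beta_0$, and also to $S_1:=2-2/\Lambda<m_1$. Since $\Lambda>3$, we have $\beta_1>0$ and $S_1>1$. The affine bound at the end of the last proof is constant for $\beta=\beta_1$, so
\[
\sup_{\Sys,w}\Err_{\beta_1}=\beta_1^2=\rho_0+m_2(\beta_1-\beta_0)^2>\rho_0 .
\]
As $\beta_1^2<\beta_0^2$, \eqref{eq:parallel} shows that $\beta_0$ is not minimax on $\Par_N$ for large $N$. No other factor is minimax on $\Par_1$.

Finally, take the direct sum of $\Par_1$ and $\Par_N$ with a diagonal $\m R$. Its pair $(S,Q)$ can approach any point of the chord. At the point $(S_1,\Lambda-1)$ we have $\Err_{\beta^*}=1-S^2/Q=\beta_1^2$. Since $\Err_{\beta^*}\le\Err_{\beta_1}$ always, this completes the proof.
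\end{proof}

\section{Operator Shifting with Skewed Noise}\label{sec:skew}

Without symmetry there is no reflected system. By \eqref{eq:sq}, we need to show $2s-q\ge\kappa$. We give two criteria for this. Each is an inequality in one real variable that involves only the noise law.

\subsection{Averaging the Current}

The first criterion uses the fact that the mean of a random flow is again a flow.

\begin{proposition}\label{prop:first}
Suppose that
\begin{equation}\label{eq:first}
\E\frac{2v-1}{(v+t)^2}\ \ge\ \kappa J(t)^2\qquad\text{for all }t\ge0 .
\end{equation}
Then $\Err_{\beta_0}\le\rho_0$ for every system and every $w$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:one}, the mean of $v_e\m y_e$ given $(v_f)_{f\ne e}$ is $J(\m C_e)\bs\eta_e$. Apply \eqref{eq:first} to the eigenvalues of $\m C_e$, then Jensen's inequality, and then $\|\U^T\|\le1$:
\[
2s-q=\sum_e\E(2v_e-1)|\m y_e|^2\ge\kappa\sum_e\E|J(\m C_e)\bs\eta_e|^2\ge\kappa\sum_e|\E\,v_e\m y_e|^2\ge\kappa\Big|\E\sum_e\U_e^Tv_e\m y_e\Big|^2=\kappa .\qedhere
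\]
\end{proof}

\subsection{Comparing Two Gaps}

The target inequality can also be written as $\kappa-s\le s-q$. The left side is the gap in the upper Wiener bound, and the right side is the gap in \eqref{eq:gap}. Both vanish for a single resistor. To compare them we need a quantitative Wiener bound, which is proved in the appendix.

Let $\m C_e^0=(\U_e\U_e^T)^{-1}-\I$ be the matrix $\m C_e$ for unit weights, and let $\phi=d/J$.

\begin{lemma}\label{lem:trial}
The function $\phi$ is operator monotone and operator concave on $[0,\infty)$, with $\phi(0)=0$. Moreover,
\[
\sum_e\m g_e^T\phi(\m C_e^0/\kappa)\,\m g_e\ \le\ \kappa-s .
\]
\end{lemma}

\begin{proposition}\label{prop:second}
Suppose that
\begin{equation}\label{eq:second}
h(t)\ \ge\ m_1J(t)\,d(t)\qquad\text{for all }t>0 .
\end{equation}
Then $\Err_{\beta_0}\le\rho_0$ for every system and every $w$.
\end{proposition}
\begin{proof}
We have $\sum_ev_e\m g_e^T\m y_e=1$ and $\sum_e\m g_e^T\m y_e=\m b^T\m u$. Conditioning as before,
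\[
\kappa-s=\sum_e\E\big[(\kappa v_e-1)\m g_e^T\m y_e\big]=\sum_e\E\big[\m g_e^Td(\m C_e)\bs\eta_e\big].
\]
The hypothesis gives $d^2\le h\phi/m_1$ on $[0,\infty)$. In an eigenbasis of $\m C_e$, the arithmetic--geometric mean inequality then yields
\[
2\m g_e^Td(\m C_e)\bs\eta_e\le\bs\eta_e^Th(\m C_e)\bs\eta_e+m_1^{-1}\m g_e^T\phi(\m C_e)\m g_e .
\]
Testing \eqref{eq:dirichlet} with its minimizer for unit weights shows that $\E\m C_e\preceq(\E v)\m C_e^0=m_1\m C_e^0/\kappa$. By Lemma \ref{lem:trial},
\[
\E\phi(\m C_e)\preceq\phi(\E\m C_e)\preceq\phi(m_1\m C_e^0/\kappa)\preceq m_1\phi(\m C_e^0/\kappa),
\]
where the last step uses concavity, $\phi(0)=0$ and $m_1\ge1$. Summing over $e$, and using \eqref{eq:gap} and Lemma \ref{lem:trial}, we get $2(\kappa-s)\le(s-q)+(\kappa-s)$.
\end{proof}

\subsection{Exact Minimax Error}

It remains to check the criteria. These are scalar computations, which we carry out in the appendix.

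\begin{lemma}\label{lem:check}
Condition \eqref{eq:first} holds for gamma noise of any shape $k>2$. Condition \eqref{eq:second} holds for log-normal noise of variance at most $1/6$, and for all noise with values in an interval $[a,2a]$.
\end{lemma}

Combining this with the two propositions and Theorem \ref{thm:lower}, we arrive at the following.

\begin{theorem}\label{thm:skew}
Under the assumptions in Section \ref{sec:notation}, suppose that $z$ is gamma distributed, or log-normal with variance at most $1/6$, or has any law on an interval $[a,2a]$. Then the shift by $\beta_0$ is minimax among all estimators on every system:
\[
\MM(\Sys)=\sup_w\Err_{\beta_0}=1-\frac{m_1^2}{m_2}.
\]
\end{theorem}

\section{Limits of Universality}\label{sec:fail}

One family of laws shows both that the contrast two is sharp and that the formula $\MM=\rho_0$ can fail. For $0<p<1$ and $\chi>1$, let $z$ equal $a$ with probability $1-p$ and $\chi a$ with probability $p$, where $a$ is fixed by $\E z=1$.

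\begin{proposition}\label{prop:fail}
For this noise the following hold.
\begin{enumerate}
\item For every $\chi>2$ and all small $p$, no fixed shift factor has error at most $\rho_0$ on all systems.
\item For fixed $p$ and $N$, as $\chi\to\infty$, we have $\rho_0\to p$ but $\liminf\MM(\Par_N)\ge1-(1-p)^N$.
\end{enumerate}
\end{proposition}
\begin{proof}
In part 1, only $\beta_0$ is a candidate by \eqref{eq:single}. Take the one-dimensional Dirichlet problem with $N$ edges of equal weight. Each $\U_e$ is then a row vector with $\U_e\U_e^T=\ell:=1-1/N$.

As $p\to0$, the two values of $v$ are $1+O(p)$ and $\chi+O(p)$. Outcomes with no large value, or with at least two, contribute $O(p^2)$ to $\Err_{\beta_0}=\E|\m u-\m b|^2$. If only $v_e$ is large, then
\[
\m u-\m b=-\frac{(\chi-1)\U_e^T\m g_e}{1+\ell(\chi-1)}+O(p).
\]
Therefore
\[
\Err_{\beta_0}=p\,\psi(\ell)+O(p^2),\qquad \psi(\ell)=\frac{\ell(\chi-1)^2}{(1+\ell(\chi-1))^2},
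\]
and likewise $\rho_0=p\,\psi(1)+O(p^2)$. The function $\psi$ is strictly decreasing for $\ell>1/(\chi-1)$. So $\psi(\ell)>\psi(1)$ once $N$ is large, and we fix such an $N$.

In part 2, the limit of $\rho_0$ is immediate from \eqref{eq:constants}. Let $w$ be uniform on $\{1,\chi\}^N$. If $\hat w_e=a$, then $\bar w_e=1$. Otherwise $w_e=\chi$ has posterior probability at least $1-p$, so $\bar w_e\ge(1-p)\chi$. With $T(w)=1/\sum_ew_e$, this gives
\[
\E T(\bar w)\le\frac{2^{-N}(1-p)^N}{N}+\frac1{(1-p)\chi},\qquad \E T(w)\ge\frac{2^{-N}}N .
\]
Now apply Lemma \ref{lem:bayes}.
\end{proof}

Thus there is noise for which one resistor can be estimated almost perfectly, while no estimator for a large network does much better than the zero matrix in the worst case. For $p=1/2$ the noise is symmetric, and part 2 shows that the constant in $\MM\le2\rho_0$ cannot be improved.

\section{Quick Start and Benchmarks}\label{sec:quick}

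To use the minimax shift, solve $\Ah\hat{\m x}=\m b$ and return $(1-\beta_0)\hat{\m x}$. For three common families with variance $\sigma^2$, the constants are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccl}
Noise & $\beta_0$ & $\rho_0$ & Minimax on every system\\ \hline
Uniform on $\{1\pm\sigma\}$ & $2\sigma^2/(1+\sigma^2)$ & $\sigma^2/(1+\sigma^2)$ & if and only if $\sigma^2\le1/3$\\
Gamma & $2\sigma^2$ & $\sigma^2/(1-\sigma^2)$ & whenever $m_2<\infty$, i.e.\ $\sigma^2<1/2$\\
Log-normal & $1-(1+\sigma^2)^{-2}$ & $\sigma^2/(1+\sigma^2)$ & if $\sigma^2\le1/6$
\end{tabular}
\end{center}

We ran no new experiments. The next table sets our values beside the energy errors reported in \cite{EY} for the untruncated bootstrap shift. Each reported figure concerns one particular $w$, so it can lie below the minimax error.

\begin{center}
\begin{tabular}{ll|cc}
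Problem in \cite{EY} & Noise & Reported error & Minimax error\\ \hline
1D Poisson & $\{0.5,1.5\}$ & $20\%$ & $20\%$\\
fb-pages-food & $\{0.5,1.5\}$ & $19.1\%$ & $20\%$\\
fb-pages-company & $\{0.5,1.5\}$ & $16.1\%$ & $20\%$\\
1D Poisson & Gamma, $\sigma=0.45$ & $24.9\%$ & $25.4\%$\\
2D Poisson & $\{0.4,1.6\}$ & $20\%$ & $26.47\%$ to $26.54\%$
\end{tabular}
\end{center}

The noise in the last row lies just beyond the threshold \eqref{eq:threshold}. There Corollary \ref{cor:sym} gives $9/34\le\MM\le(17/33)^2$, and the fixed factor $\beta_1=17/33$ guarantees the upper bound.

\section{Conclusion}

For a broad class of multiplicative noise, inverting an elliptic system is exactly as hard in the worst case as inverting one number, and a scalar shift is optimal among all estimators. Neither the minimax error nor the minimax shift factor depends on the geometry, the dimension or the right-hand side.

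These are worst-case statements over all positive coefficients. By \eqref{eq:parallel}, the fixed shift does not beat the naive inverse at every $w$, so a data-driven factor can still help on favorable instances. Our results also leave some cases open. We do not have a necessary and sufficient condition for general skewed noise. For log-normal noise, our bound $\sigma^2\le1/6$ falls short of the necessary condition $\sigma^2\le(\sqrt5-1)/2$ given by \eqref{eq:threshold}. Finally, random edge deletion has $m_2=\infty$ and is not covered.

\appendix
\section{Proofs of Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Put $\m a_\pm=(1-\tau)(\I-\tau\m L_\pm^2)^{-1}\bs\alpha_\pm$ and $\m p_\pm=\m L_\pm\m a_\pm$, so that $(1-\tau)\m y_\pm=\m a_\pm\mp\xi\m p_\pm$. Let $\m a=\m a_+-\m a_-$ and $\m p=\m p_+-\m p_-$. Then
\[
(1-\tau)\,\m o(\xi)=\m a-\xi(\m p_++\m p_-),\qquad (1-\tau)\,\frac{\m i(\xi)-\m i(-\xi)}2=\xi(\m a-\m p).
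\]
It follows that
\[
F=|\m p_++\m p_-|^2+\frac{|\m a|^2}\tau+\frac{|\m a-\m p|^2}{1-\tau}
=|\m p_++\m p_-|^2+|\m p|^2+\frac{|\m a-\tau\m p|^2}{\tau(1-\tau)} .
\]
Direct substitution gives $(\m a_\pm-\tau\m p_\pm)/(1-\tau)=(\I+\m L_\pm)^{-1}(\bs\alpha_\pm+\m p_\pm)$. Call this vector $\m d_\pm$, and let $\m d=\m d_+-\m d_-$. By the parallelogram law,
\[
F=2|\m p_+|^2+2|\m p_-|^2+\frac{1-\tau}\tau|\m d|^2 .
\]
Denote derivatives in $\tau$ by dots. We have
\[
(1-\tau)\dot{\m p}_\pm=-\m M_\pm\m p_\pm,\qquad \m M_\pm=(\I-\m L_\pm^2)(\I-\tau\m L_\pm^2)^{-1},\qquad 0\preceq\m M_\pm\preceq\I ,
\]
and $|\dot{\m d}_\pm|\le|\dot{\m p}_\pm|$. The derivative of the last term of $F$ is
\[
-\frac{|\m d|^2}{\tau^2}+2\frac{1-\tau}\tau\,\m d^T\dot{\m d}\ \le\ (1-\tau)^2|\dot{\m d}|^2\ \le\ 2\sum_\pm|\m M_\pm\m p_\pm|^2\ \le\ 2\sum_\pm\m p_\pm^T\m M_\pm\m p_\pm .
\]
The first two terms have derivative $-\frac4{1-\tau}\sum_\pm\m p_\pm^T\m M_\pm\m p_\pm$. Hence $\dot F\le0$. Note that $\m L_+$ and $\m L_-$ need not commute.
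\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trial}]
We have $\phi(0)=0$. For $t>0$, the identity $trj=1-j$ gives
\begin{equation}\label{eq:phi}
\phi(t)=\E r-\frac1t\Big(\frac1{J(t)}-1\Big).
\end{equation}
Consider this expression first for any positive $r$ with finitely many values. Split $L^2$ of the law of $r$ into the constants and their orthogonal complement. Multiplication by $r$ has block form $\left(\begin{smallmatrix}\E r&\bs\psi^T\\ \bs\psi&\m B\end{smallmatrix}\right)$ with $\m B\succeq0$. The Schur complement formula gives
\[
1/J(t)=1+t\,\E r-t^2\bs\psi^T(\I+t\m B)^{-1}\bs\psi,\qquad\text{so}\qquad\phi(t)=t\,\bs\psi^T(\I+t\m B)^{-1}\bs\psi .
\]
Thus $\phi$ is a nonnegative combination of functions $t/(1+tx)$ with $x\ge0$. Each is operator monotone and operator concave, because matrix inversion is decreasing and convex. Both properties survive pointwise limits, so approximating $r$ in $L^1$ by simple variables proves them in general.

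For the inequality, let $\bs\Pi=\U\U^T$, with blocks $\bs\Pi_{ef}=\U_e\U_f^T$. Let $\bs\zeta_e$ be a bounded, mean-zero function of $v_e$. Then $\m g+(\I-\bs\Pi)\bs\zeta$ is a flow. Insert it in \eqref{eq:thomson} and take expectations. Cross terms between different elements vanish by independence, and $\sum_{f\ne e}\bs\Pi_{ef}\bs\Pi_{fe}=\bs\Pi_{ee}-\bs\Pi_{ee}^2$. With $r_e=1/v_e$, we obtain
\[
s\le\sum_e\E\Big[r_e\,|\m g_e+(\I-\bs\Pi_{ee})\bs\zeta_e|^2+\kappa\,\bs\zeta_e^T(\bs\Pi_{ee}-\bs\Pi_{ee}^2)\bs\zeta_e\Big].
\]
Diagonalize $\bs\Pi_{ee}$. Consider an eigenvalue $\ell\in(0,1]$, and let $g$ and $\zeta$ be the corresponding components of $\m g_e$ and $\bs\zeta_e$. The matching eigenvalue of $\m C_e^0/\kappa$ is $t=(1-\ell)/(\kappa\ell)$. If $\ell=1$, this component contributes $\kappa g^2=(\kappa-\phi(0))g^2$. If $\ell<1$, choose $(1-\ell)\zeta=g\,(j(r_e)/J(t)-1)$. The contribution is then
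\[
\frac{g^2}t\left(\frac{\E[(1+tr)j^2]}{J(t)^2}-1\right)=\frac{g^2}t\Big(\frac1{J(t)}-1\Big)=(\kappa-\phi(t))\,g^2
\]
by \eqref{eq:phi}. Summing over all components and using $\sum_e|\m g_e|^2=1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:check}]
\emph{Gamma noise.} Let $G$ be gamma with shape $k$ and unit scale, and put $\nu=k-1>1$. Then $v=G/(\nu-1)$ and $\kappa=(\nu-1)/\nu$. After rescaling $t$, condition \eqref{eq:first} reads
\begin{equation}\label{eq:gamma}
\nu\,\E\frac{2G-\nu+1}{(G+t)^2}\ \ge\ \Big(\E\frac G{G+t}\Big)^2 .
\end{equation}
This is an equality at $t=0$. For $t>0$, let $I_p=\E(G+t)^{-p}$. Integration by parts gives $\E[(G-k)f(G)]=\E[Gf'(G)]$, and hence
\[
\E[G(G+t)^{-p}]=(k-p)I_p+ptI_{p+1}.
\]
Put $x=tI_2/I_1\in(0,1)$ and $D=\nu-1+2tI_3/I_2$. Cauchy--Schwarz gives $I_2^2\le I_1I_3$, so $D\ge\nu-1+2x$. The cases $p=1,2$ read
\[
\E\frac G{G+t}=(\nu+x)I_1,\qquad \E\frac G{(G+t)^2}=DI_2 .
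\]
Therefore $1=(\nu+x+t)I_1$ and $I_1=(D+t)I_2$. It follows that $x=t/(D+t)$ and $DI_2/I_1^2=(\nu+x)(1-x)+Dx$. Dividing \eqref{eq:gamma} by $I_1^2$, we must show
\[
\nu\Big(2-\frac{\nu-1}D\Big)\big[(\nu+x)(1-x)+Dx\big]\ \ge\ (\nu+x)^2 .
\]
For fixed $x$ the left side increases with $D\ge\nu-1$, so it suffices to take $D=\nu-1+2x$. The inequality then follows from
\[
\nu(\nu-1+4x)(\nu+x^2)-(\nu+x)^2(\nu-1+2x)=x\big[2\nu(1-x)^2+(\nu-1)^2x+2(\nu-1)x^2\big]\ge0 .
\]

\medskip
\emph{Log-normal noise.} Put $\theta=m_1=1+\operatorname{var}z$ and $j_i=j(\theta^ir)$. For $i=1,2$, tilting the log-normal law gives $\E[r^if(r)]=\kappa\,\E f(\theta^ir)$. Also $j_i-j_{i+1}=t\theta^i(\theta-1)rj_ij_{i+1}$. Hence
\begin{align*}
d(t)&=\kappa\,\E[j_0-j_1]=\kappa^2t(\theta-1)\,\E[j_1j_2],\\
h(t)&=\kappa\,\E[j_1^2-j_2^2]=\kappa^2t\,\theta(\theta-1)\,\E[j_2j_3(j_2+j_3)].
\end{align*}
So \eqref{eq:second} says $\E[j_2j_3(j_2+j_3)]\ge\E j_0\,\E[j_1j_2]$. All the $j_i$ decrease in $r$, so Chebyshev's association inequality bounds the right side by $\E[j_0j_1j_2]$. Since $j_{i+1}\ge j_i/\theta$, the left side is at least $\theta^{-4}(1+\theta^{-1})\E[j_0j_1j_2]$. It remains to have $\theta^5\le1+\theta$. This holds at $\theta=1$ and $\theta=7/6$, and between them by convexity.

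\medskip
\emph{Contrast at most two.} Fix $t>0$. For any law of $r$, let $\mathcal D$ and $\mathcal N$ be the rightmost expectations in \eqref{eq:d} and \eqref{eq:h}. The second equality in each of those lines holds without any normalization of $r$. As $\kappa m_1=\E r^2\,\E r\,\E r^{-1}$, condition \eqref{eq:second} reads
\[
\mathcal N\ge\E r^2\,\E r\,\E r^{-1}\,\E j\cdot\mathcal D .
\]
This is invariant under multiplying $r$ and dividing $t$ by the same constant, so we may assume $1\le r\le2$. Then $\E r^2\le2\E r$, and it suffices to prove
\begin{equation}\label{eq:contrast}
\mathcal N\ \ge\ 2(\E r)^2\,\E r^{-1}\,\E j\cdot\mathcal D .
\end{equation}

We first reduce to two-point laws by Gauss--Radau quadrature. Let $y=\E[r(r-1)j]/\E[(r-1)j]\in(1,2]$. Let $\E^*$ denote integration against the measure with masses
\[
p=\frac{\E[(r-y)^2j]}{(y-1)^2j(1)}\ \text{ at }1,\qquad \frac{\E[(r-1)j]}{(y-1)j(y)}\ \text{ at }y .
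\]
Then $\E^*[fj]=\E[fj]$ for $f=(r-y)^2$, $r-1$ and $(r-1)(r-y)$, and hence for every quadratic $f$. Since $1/j$ is linear, $\E^*$ has total mass one and preserves $\E r$, $\E j$ and $\mathcal D$.

A smooth $f$ differs from its quadratic Hermite interpolant at $1,y,y$ by $f'''(\zeta)(r-1)(r-y)^2/6$ for some $\zeta\in[1,2]$. So $\E[fj]\ge\E^*[fj]$ if $f'''\ge0$, and the reverse holds if $f'''\le0$. The functions $r^2(1+tr)$ and $rj$ have positive third derivative, while $r^2j$ and $r^{-1}+t$ have negative third derivative. Thus
\[
\E r^2\ge\E^*r^2,\qquad \E[rj^2]\ge\E^*[rj^2],\qquad \E[r^2j^2]\le\E^*[r^2j^2],\qquad \E r^{-1}\le\E^*r^{-1}.
\]
By \eqref{eq:h}, passing to $\E^*$ can only lower the left side of \eqref{eq:contrast} and raise the right side.

For the two-point law, put $x=\E^*r\in[1,y]$. Then $\E^*r^{-1}=(1+y-x)/y$ and $\mathcal N=y\,(j(1)+j(y))\,\mathcal D$. So \eqref{eq:contrast} follows from
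\[
x^2(1+y-x)\,\vartheta\le y^2,\qquad \vartheta=\frac{2\,[pj(1)+(1-p)j(y)]}{j(1)+j(y)} .
\]
If $p\le1/2$, then $\vartheta\le1$. Since $y\le2$, the function $x^2(1+y-x)$ increases on $[1,y]$ to the value $y^2$, as required.

If $p>1/2$, then $\vartheta$ increases with the ratio $j(1)/j(y)$, which is at most $y$. Hence $\vartheta\le2(py+1-p)/(1+y)=2(1+y-x)/(1+y)$, and
\[
x^2(1+y-x)\,\vartheta\le\frac{2x^2(1+y-x)^2}{1+y}\le\frac{(1+y)^3}8\le y^2 .
\]
The last step holds because $8y^2-(1+y)^3=(y-1)(1+4y-y^2)\ge0$ on $[1,2]$.
\end{proof}

\end{document}
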